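# On the level sets of almost everywhere pseudoconvex definable functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous functions on an open convex subset of $\mathbb R^n$ whose maximal domains of pseudoconvexity cover that set up to measure zero. The functions are assumed definable in an o-minimal structure, which includes the semialgebraic case. We prove that this local property is equivalent to a global one: for every $\varepsilon>0$, the part of any lower level set lying in any compact convex subset of the domain contains boundedly many polytopes $P$ whose enlargements $P+\varepsilon(P-P)$ cover it. The statement fails for $\varepsilon=0$. We also extend the flatness theorem and Doignon's theorem to these level sets. For such functions in a fixed semialgebraic family, we decide in polynomial time whether a lower level set contains a point satisfying given linear constraints, with a fixed number of integer variables and any number of auxiliary continuous variables.

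**KeyWords** Generalized convexity, domains of pseudoconvexity, Helly number, flatness theorem, mixed-integer programming.

**2020 Mathematics Subject Classification** 26B25, 90C26, 90C11, 52A35, 03C64.

## 1 Introduction

Since Arrow and Enthoven [3], one aim of generalized convexity has been to draw global conclusions from local conditions. These conditions are required on a whole convex set, which leads to the search for the largest such sets. Ferland [15] found them for quadratic functions. The ratio of a quadratic and an affine function was treated on a half-space in [7], and on arbitrary open convex sets by Cambini and Martein [8].

In [8], the region where the ratio is locally pseudoconvex need not be convex. Moreover, the difficult case of the test on the orthant amounts to deciding whether a polyhedron misses a strict lower level set. These two facts suggest a general question. Suppose that the domains of pseudoconvexity of a function fill its domain up to a null set, and that only continuity is known where they meet. How much convexity do its lower level sets retain?

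We answer this question for definable functions. The intersection of a level set with a polytope can have arbitrarily many components. Nevertheless, it is a union of boundedly many convex sets up to an arbitrarily small affinely invariant error, with a bound independent of the level and of the polytope. This property characterizes the class (Theorem 4.2).

Exact covers of nonconvex sets by convex ones have been studied under global visibility assumptions, mainly in the plane [22]. Finite Helly numbers are known for lattices and mixed lattices [4, 13, 17] and for some related sets [11]; we show that intersection with our level sets always preserves finiteness. Lenstra's algorithm [20] was extended to convex semialgebraic sets by Khachiyan and Porkolab [19]. Results for nonconvex objectives include those for cubic and homogeneous polynomials in the plane [12] and for quadratics [2]. Our algorithm allows any fixed degree and any fixed number of variables in the objective. It concerns a single nonconvex constraint; for constraints that may be repeated, see [6].

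The proofs use Hoffman's description of Helly numbers through finite sets [17], Pór's theorem on vector sequences [24], and the $(p,q)$-theorem of Alon and Kleitman in Matoušek's form [1, 21]. The last step of the algorithm is modelled on Clarkson's method [9].

Section 2 contains the local analysis. In Section 3 we derive a weak form of the quasiconvexity inequality, which gives the covering theorem in Section 4. Section 5 deals with integer variables.

## 2 Almost everywhere pseudoconvexity

We fix an o-minimal structure on the real field, and *definable* refers to it. The reader may substitute "semialgebraic". By [25], exponentials, logarithms and real powers may also be allowed. A *definable family* is the family of fibres of a definable set or function. We use the following standard facts [14].

- First-order definitions preserve definability.
- Finitely many definable sets have a compatible cell decomposition, which can be chosen uniformly in a definable family. The members of such a family have boundedly many connected components.
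- Dimension is additive along fibres, and $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty definable $A$.
- A definable set $A\subseteq\mathbb R^d$ has empty interior if and only if $\dim A<d$. In that case $A$ is null, and it is a $C^2$ hypersurface near each of its points outside a set of dimension at most $d-2$.
- A definable function on an open set is $C^2$ on a dense open subset.

Throughout, $D\subseteq\mathbb R^n$ is open and convex, $f:D\to\mathbb R$ is continuous and definable, and
$$S^-(\alpha)=\{x\in D: f(x)\le\alpha\}.$$

**Definition 2.1** A *domain of pseudoconvexity* of $f$ is an open convex subset of $D$ on which $f$ is differentiable and $\nabla f(x)^T(y-x)\ge0$ implies $f(y)\ge f(x)$. We call $f$ *almost everywhere (a.e.) pseudoconvex* if the union of these domains is dense in $D$.

The union is definable, since balls suffice, and every domain lies in a maximal one. The definition therefore says that the maximal domains cover $D$ up to a null set.

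**Example 2.1** Let $g(x)=(x_1^2-x_2^2)/(x_2+4)$ on the half-plane $x_2>-4$. By [8, Example 2.1], $g$ is locally pseudoconvex where $g<0$ and where $g>16$. Hence $\min\{g,0\}+\max\{g-16,0\}$ is a.e. pseudoconvex. So is every continuous definable function assembled from finitely many pieces, each used only where it is locally pseudoconvex.

We need a corresponding notion for sets.

**Definition 2.2** For an open definable set $U\subseteq\mathbb R^d$, let $E(U)$ be the set of points $x$ such that $B\cap\operatorname{cl}U$ is nonconvex for every open ball $B$ centred at $x$. We call $U$ *generically convex* if $\dim E(U)\le d-2$.

**Remark 2.1** If $U$ lies in an open convex definable set $C$, it is enough to check that $\dim(E(U)\cap C)\le d-2$. Indeed, the points of $\partial C$ in the closure of $C\cap\partial U$ form a set of dimension at most $d-2$. Near any other point of $\partial C$, the set $U$ is empty or coincides with $C$.

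Generic convexity is therefore preserved by intersection with an open convex definable set. It is also preserved by a projective bijection between two such sets.

**Theorem 2.1** *Let $f$ be a.e. pseudoconvex, and let $L$ be an affine subspace of dimension $d\ge1$ that meets $D$. For all but finitely many $\beta$, the set $\{x\in D\cap L:f(x)<\beta\}$ is generically convex in $L$.*

**Proof** We first establish the following property.

(Q) There is a relatively closed definable set $Z\subset D\cap L$, with $\dim Z<d$, such that $f$ is quasiconvex on every segment in $(D\cap L)\setminus Z$.

For $L=\mathbb R^n$, let $Z$ be the complement of the union of the domains of pseudoconvexity. Suppose that the maximum of $f$ on a segment missing $Z$ exceeds both end values. At the last maximum point the derivative along the segment vanishes. By local pseudoconvexity, the nearby points of the segment are maximum points too, a contradiction.

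Property (Q) passes from $L$ to any hyperplane $H$ of $L$. The set $Z'=D\cap H\cap\operatorname{cl}(Z\setminus H)$ has dimension at most $d-2$. If a segment of $D\cap H$ misses $Z'$, its small translates off $H$ miss $Z$, so $f$ is quasiconvex on it by continuity. Thus (Q) holds for every $L$.

For all but finitely many $\beta$, the set $Z\cap\{f=\beta\}$ has dimension at most $d-2$. Around any other point of $D\cap L$, the set $\{f<\beta\}$ meets a small ball of $L$ in a convex set. Remark 2.1 gives the conclusion. □

The next result makes induction on the dimension possible. Let $\pi$ delete the last coordinate.

**Theorem 2.2** *Let $W\subset\mathbb R^d$, $d\ge2$, be bounded and generically convex, and put $V=\pi(W)$. Define $g(x)=\sup\{t:(x,t)\in W\}$ on $V$, and $g=0$ elsewhere. Then:*

*i) the set $\Sigma$ of points near which $g$ is not concave has empty interior;*

*ii) $V$ is generically convex.*

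**Proof** Take a cell decomposition compatible with $W$ and $E(W)$. Over an open cell $G$ of the induced decomposition of $\mathbb R^{d-1}$, the set $\operatorname{cl}W$ is a finite disjoint union of bands
$$\{(x,t):x\in G,\ a(x)\le t\le b(x)\},$$
with $a<b$ continuous. For reasons of dimension, $E(W)$ has no point over $G$. Hence each $a$ is locally convex and each $b$ is locally concave. This proves i).

Let $\Sigma_0$ be the union of the non-open cells of $\mathbb R^{d-1}$. Then $E(V)\subseteq\Sigma_0$. Near each of its points outside a set of dimension at most $d-3$, the set $\Sigma_0$ is a $C^2$ graph $v=\psi(u)$ in suitable linear coordinates.

Each side of this graph lies in one open cell, so it is contained in $V$ or disjoint from $V$. If both sides behave alike, $\operatorname{cl}V$ is locally convex. We may thus suppose that the upper side lies in $V$ and the lower side misses it. It remains to show that $\psi$ is convex.

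Otherwise there is a vector $e$ with $e^T\nabla^2\psi(u)e<0$ for all $u$ in a nonempty open set. Let $\Gamma$ be the graph of $\psi$ over this set. Fix a band over the upper side, and put $w=b-a>0$.

Given $x\in\Gamma$, take a short segment centred at $x$ and tangent to $\Gamma$ in the direction determined by $e$. Except for $x$, it lies on the upper side. The function $w$ is concave on each small upward translate of the segment, and its values at the endpoints stay away from zero. So do its values at the midpoints. Passing to the limit, we find that $\operatorname{cl}W$ contains a nondegenerate vertical segment over $x$.

Consequently $\operatorname{cl}W\cap(\Gamma\times\mathbb R)$ has dimension $d-1$. It therefore contains a relative neighbourhood of a point $(u,\psi(u),t)\notin E(W)$. For small $\tau>0$, the midpoint of the two points $(u\pm\tau e,\psi(u\pm\tau e),t)$ belongs to $\operatorname{cl}W$. But its projection lies strictly below $\Gamma$, a contradiction. □

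## 3 On the core of a finite set

For a finite set $Y\subset\mathbb R^n$, put
$$\operatorname{core}Y=\bigcap_{y\in Y}\operatorname{conv}(Y\setminus\{y\}).$$
The core increases with $Y$. By Helly's theorem, it is nonempty when $|Y|\ge n+2$. We shall show that every large subset of a lower level set has a large part whose core stays in that level set.

Ramsey's theorem will be used in the following form.

(R) Consider a property of increasing $s$-tuples of terms of a sequence, and suppose that every subsequence of length $N_0$ contains a tuple with the property. If the sequence is long enough in terms of $s$, $N_0$ and $k$, it has a subsequence of length $k$ all of whose $s$-tuples have the property.

The first result is due to Pór [24, Theorem 1.3]. We include a short proof.

**Theorem 3.1** *For all $d,k\ge1$, every sufficiently long sequence of points in general position in $\mathbb R^d$ has a subsequence of length $k$ with the following property. There are linearly independent affine functions $\ell_0,\dots,\ell_d$, positive on the subsequence, such that each ratio $\ell_j/\ell_{j-1}$ at least doubles from one term to the next.*

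**Proof** Put $v_i=(1,x^i)$. By Ramsey's theorem, we may assume that all determinants of $d+1$ vectors taken in increasing order have the same sign, say positive.

Fix $j\in\{1,\dots,d\}$. Given $j-1$ early vectors and $d-j$ late ones, let $[ab]$ be the determinant obtained by inserting $v_a,v_b$ between them. For intermediate indices $a<b<c<e$, put
$$\chi(a,b,c,e)=\frac{[ac][be]}{[ab][ce]}.$$
Take five intermediate indices, call them $1,\dots,5$, and set $t_a=[1a]/[a5]$ for $a\le4$. The Plücker relation gives $t_b-t_a=[15][ab]/([a5][b5])>0$ for $a<b$. Hence
$$\chi(2,3,4,5)=\frac{t_4-t_2}{t_3-t_2},\qquad \chi(1,2,3,4)>\frac{t_4-t_2}{t_4-t_3},$$
and one of these numbers is at least $2$. By (R), we may assume that $\chi\ge2$ for every $j$ and every increasing $(d+3)$-tuple.

Let $m$ be the length of the remaining sequence, and define
$$\ell_j(x)=\det\big(v_1,\dots,v_j,(1,x),v_{m-d+j+1},\dots,v_m\big).$$
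These functions are independent, because $\ell_j$ vanishes at $x^1,\dots,x^j$ but not at $x^{j+1}$. They are positive at $x^i$ for $d<i\le m-d$. From one such term to the next, $\ell_j/\ell_{j-1}$ is multiplied by $\chi(j,i,i+1,m-d+j)\ge2$. □

We also need a standard consequence of cell decomposition.

**Theorem 3.2** *For every definable family of subsets of $\mathbb R^d$ with empty interior, there is an integer $t$ with the following property. For any member $Z$ and any choice of $t$ disjoint bounded open intervals on each axis, one of the $t^d$ products of these intervals misses $Z$.*

**Proof** The case $d=1$ is uniform finiteness. For $d>1$, let $m$ bound the number of components of the intersection of a member with a vertical line. Keep $m+1$ intervals on the last axis. Take a cell decomposition compatible with $Z$ and with the horizontal hyperplanes through their endpoints, treating the endpoints as parameters.

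By induction, if $t$ is large, a product of intervals on the other axes lies in one open cell of $\mathbb R^{d-1}$. Over this cell, $Z$ consists of at most $m$ graphs. Each graph takes values in at most one of the $m+1$ intervals, so one interval is missed. □

For $y$ in the open positive orthant $\mathbb R^d_{++}$, put $y_0=1$ and $r_j(y)=y_j/y_{j-1}$. A sequence $y^1,y^2,\dots$ in this orthant is *stretched* if $r_j(y^{i+1})\ge2r_j(y^i)$ for all $i,j$. Its *boxes* are the open convex sets
$$\{y\in\mathbb R^d_{++}: r_j(y^{a_j})<r_j(y)<r_j(y^{b_j}),\ j=1,\dots,d\},\qquad a_1<b_1<\dots<a_d<b_d.$$

Apply Theorem 3.2 in the coordinates $r_j$, using the $j$-th block of $2t$ terms for the $j$-th axis. Together with (R), this gives:

(B) If $Z$ has empty interior, a sufficiently long stretched sequence has a subsequence of prescribed length all of whose boxes miss $Z$. The required length is uniform when $Z$ ranges over a definable family.

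The following theorem is the central step.

**Theorem 3.3** *For every definable family of subsets of $\mathbb R^d_{++}$ and every $k$, there is $N$ with the following property. If a member $U$ is generically convex, every stretched sequence of length $N$ in $U$ has a subsequence of length $k$ all of whose boxes lie in $U$.*

**Proof** We use induction on $d$. By (R), it suffices to find one box contained in $U$. By (B), we may assume that no box meets $\partial U$. It is then enough to find a box that meets $U$. For $d=1$, the box with indices $1<3$ contains $y^2$.

Let $d\ge2$. Set aside the first and last terms $y^-,y^+$, and put
$$W=\{y\in U:r_j(y^-)<r_j(y)<r_j(y^+),\ j=1,\dots,d\}.$$
This set is bounded, generically convex, and contains the other terms. Let $g\ge0$ and $\Sigma$ be as in Theorem 2.2. By the same theorem, the sets
$$V_i=\pi\big(\{y\in W:r_d(y)>r_d(y^i)\}\big)$$
are generically convex. Moreover, $V_i$ contains $\pi(y^l)$ for $l>i$. The sets $\Sigma$ and $V_i$ range over definable families that depend only on the given one.

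The projected sequence is stretched; call its boxes *base boxes*. In any long subsequence with first term $y^i$, the induction hypothesis gives a base box of the later terms that lies in $V_i$. Using (R) and (B), we may pass to a subsequence $y^1,\dots,y^{7d}$ such that:

a) every base box with $a_1>i$ lies in $V_i$;

b) every base box misses $\Sigma$, so that $g$ is concave on it.

Call an integer vector $c=(c_1,\dots,c_{d-1})$ *sparse* if $1<c_j<7d$ and $c_{j+1}\ge c_j+3$. Let $z(c)\in\mathbb R^{d-1}_{++}$ be the point whose $j$-th ratio is $r_j(y^{c_j})$, and put
$$\varphi(c)=g(z(c))/z_{d-1}(c).$$
When positive, $\varphi(c)$ is the supremum of $r_d$ on the part of $W$ above $z(c)$.

Suppose that two sparse vectors $c,c'$ differ only in position $j$, with $c_j<c'_j$. We claim that
$$\varphi(c)\ge\tfrac12\varphi(c').\tag{3.1}$$
Put $s_0=r_j(y^{c_j-1})$, $s_1=r_j(y^{c_j})$ and $s_2=r_j(y^{c'_j})$, so that $s_0\le s_1/2$. Let $z_s$ be obtained from $z(c)$ by changing its $j$-th ratio to $s$ and keeping the other ratios. Then $z_s$ is affine in $s$, and its last coordinate is proportional to $s$.

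For $s_0<s\le s_2$, the point $z_s$ lies in the base box with $a_l=c_l-1$ and $b_l=c'_l+1$. Since $g$ is concave and nonnegative there,
$$g(z_{s_1})\ge\frac{s_1-s_0}{s_2-s_0}\,g(z_{s_2})\ge\frac{s_1}{2s_2}\,g(z_{s_2}).$$
This proves (3.1).

Now take $c_j=3j$ and $c'_j=4d+3j$. By a), $z(c')\in V_{4d}$, and so $\varphi(c')>r_d(y^{4d})$. Change the entries of $c$ into those of $c'$ one at a time, starting from the last. All intermediate vectors are sparse, so (3.1) gives
$$\varphi(c)>2^{-(d-1)}r_d(y^{4d})\ge r_d(y^{3d}).$$
Thus $W$ has a point $y$ above $z(c)$ with $r_d(y^{3d})<r_d(y)<r_d(y^+)$. This point lies in the box determined by $y^{3j-1},y^{3j+1}$ for $j<d$ and by $y^{3d},y^+$ for $j=d$. □

**Theorem 3.4** *Let $f$ be a.e. pseudoconvex. For every $k\ge2$ there is $N(k)$ such that, for every $\alpha$, any $N(k)$ distinct points of $S^-(\alpha)$ include a set $Y$ with*
$$|Y|=k,\qquad\operatorname{core}Y\subseteq S^-(\alpha).$$
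*The same $N(k)$ serves for all a.e. pseudoconvex members of a definable family.*

**Proof** Colour the subsets of at most $n+2$ points according to whether they are affinely independent. By Ramsey's theorem, we may assume that the points are in general position in their affine hull $L$, of dimension $d\ge1$.

Apply Theorem 3.1 in $L$. The projective map $\Phi=(\ell_1/\ell_0,\dots,\ell_d/\ell_0)$ is injective on $\Delta=\{x\in L:\ell_j(x)>0\text{ for all }j\}$ and preserves convex hulls. It sends our subsequence to a stretched sequence. By Theorem 2.1 and Remark 2.1, the set
$$U=\Phi(\{x\in D\cap\Delta:f(x)<\beta\})$$
is generically convex for all but finitely many $\beta>\alpha$. These sets belong to one definable family as $f$, $L$, $\Phi$ and $\beta$ vary. Theorem 3.3 gives a subsequence $y^1,\dots,y^{4k+1}$ all of whose boxes lie in $U$.

Let $Y'=\{y^4,y^8,\dots,y^{4k}\}$ and $z\in\operatorname{core}Y'$. Since $z\in\operatorname{conv}Y'$, there are indices $t_j\in[4,4k]$ with
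$$r_j(y^{t_j})\le r_j(z)<r_j(y^{t_j+1}).$$
Suppose that $t_{j+1}\le t_j+2$ for some $j<d$. The affine function
$$\lambda(y)=\frac{y_{j-1}}{z_{j-1}}+\frac{y_{j+1}}{z_{j+1}}-2\frac{y_j}{z_j}
=\frac{y_j}{z_j}\left(\frac{r_j(z)}{r_j(y)}+\frac{r_{j+1}(y)}{r_{j+1}(z)}-2\right)$$
vanishes at $z$. It is positive at $y^i$ when $i\le t_j-1$ and when $i\ge t_{j+1}+2$. At most four consecutive indices remain, so $\lambda$ is positive at all points of $Y'$ except possibly one. This contradicts $z\in\operatorname{core}Y'$.

Hence $t_{j+1}\ge t_j+3$ for all $j<d$, and $z$ lies in the box with $a_j=t_j-1$, $b_j=t_j+1$. It follows that $f<\beta$ on the core of $Y=\Phi^{-1}(Y')$. There are finitely many possible sets $Y$, so one of them works for a sequence of values $\beta$ decreasing to $\alpha$. □

## 4 Convex covers of the level sets

For a polytope $P$ of any dimension, put
$$P^\varepsilon=P+\varepsilon(P-P).$$
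This enlargement commutes with affine maps and multiplies the width in every direction by $1+2\varepsilon$.

A set $\Lambda\subseteq\mathbb R^n$ has *Helly number at most $h$* if a finite family of convex sets has a common point in $\Lambda$ whenever all its subfamilies of at most $h$ members do. The *VC-dimension* of a set system is the largest size of a set all of whose subsets are cut out by members of the system. We recall the $(p,q)$-theorem of [1, 21] in its dual form.

**Theorem 4.1** *For all $N\ge q\ge1$ there is $M$ with the following property. Let a set system of VC-dimension less than $q$ cover a finite set $X$. If among any $N$ points of $X$ some $q$ lie in a common member, then at most $M$ members cover $X$.*

We can now prove the main result.

**Theorem 4.2** *Let $f$ be a continuous definable function on an open convex set $D\subseteq\mathbb R^n$. The following conditions are equivalent:*

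*i) $f$ is a.e. pseudoconvex;*

*ii) for every $k\ge2$ there is $N$ such that, for every $\alpha$, any $N$ distinct points of $S^-(\alpha)$ include $k$ points whose core lies in $S^-(\alpha)$;*

*iii) for every $\varepsilon>0$ there is $M$ such that, for every $\alpha$ and every compact convex $K\subset D$, there are at most $M$ polytopes $P_i$ with*
$$\bigcup_iP_i\ \subseteq\ K\cap S^-(\alpha)\ \subseteq\ \bigcup_iP_i^\varepsilon;\tag{4.1}$$

*iv) for every $h\ge1$ there is $h'$ such that $\Lambda\cap S^-(\alpha)$ has Helly number at most $h'$, for every $\alpha$ and every $\Lambda\subseteq\mathbb R^n$ with Helly number at most $h$.*

*The constants $N,M,h'$ can be chosen uniformly for the a.e. pseudoconvex members of a definable family. In iii), the number of vertices of each $P_i$ can be bounded in terms of $n$ and $\varepsilon$.*

**Proof** Theorem 3.4 shows that i) implies ii).

*ii) implies iii).* There is $v=v(n,\varepsilon)$ such that every nonempty compact convex set $C$ contains a polytope $P$ with at most $v$ vertices and $C\subseteq P^\varepsilon$. To see this, work in the affine hull of $C$. By John's theorem we may assume $B\subseteq C\subseteq nB$, where $B$ is the unit ball. Let $P$ be the convex hull of an $\eta$-net of $C$, with $\eta=\min\{\varepsilon,1/2\}$. Then $C\subseteq P+\eta B$. This implies $\frac12B\subseteq P$, and hence $C\subseteq P^\varepsilon$.

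For any polytope $P$ with at most $v$ vertices, $P^\varepsilon$ is an intersection of at most $b=b(n,v)$ closed half-spaces. These sets therefore form a system of VC-dimension less than some $q=q(n,b)$. Put $k=q+b(n+1)$, and take $N$ from ii).

Let $S=K\cap S^-(\alpha)$, which we may assume nonempty. Any $N$ points of $S$ include a set $Y$ of $k$ points with $\operatorname{core}Y\subseteq S$. Choose $P$ as above for $C=\operatorname{core}Y$.

The complement of $P^\varepsilon$ is a union of at most $b$ open half-spaces that miss $\operatorname{core}Y$. Each contains at most $n+1$ points of $Y$, since $n+2$ such points would have a nonempty core lying both in the half-space and in $\operatorname{core}Y$. So $P^\varepsilon$ contains at least $q$ points of $Y$.

Apply Theorem 4.1 to the sets $P^\varepsilon$, where $P\subseteq S$ has at most $v$ vertices. Every finite subset of $S$ is covered by $M$ of them. Do this for an increasing sequence of finite sets with dense union in $S$, and pass to a subsequence along which all $Mv$ vertices converge. Since $S$ is compact, the limiting polytopes satisfy (4.1).

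*ii) implies iv).* Take $N$ from ii) with $k=h+1$. Let $C_1,\dots,C_m$ be a minimal family of convex sets with no common point in $\Lambda\cap S^-(\alpha)$, and suppose $m\ge N$. Choose $x^i\in\Lambda\cap S^-(\alpha)$ lying in every $C_j$ with $j\ne i$. These points are distinct, so they include a set $Y$ of $h+1$ points with $\operatorname{core}Y\subseteq S^-(\alpha)$.

Any $h$ of the sets $\operatorname{conv}(Y\setminus\{y\})$ share a point of $Y\subseteq\Lambda$. Hence $\operatorname{core}Y$ meets $\Lambda$. But each $C_j$ contains all points of $Y$ except possibly one, and so contains $\operatorname{core}Y$. This is a contradiction, and we may take $h'=N$.

In both implications, the constants depend on $f$ only through $N$. Their uniformity thus follows from Theorem 3.4.

*If i) fails, so do ii), iii) and iv).* Near each point of a dense open subset of $D$, the function $f$ is either constant or $C^2$ with nonzero gradient. A $C^2$ function with nonzero gradient on a ball is pseudoconvex there if its Hessian is everywhere positive semidefinite on the orthogonal complement of the gradient [10]. Since i) fails, there are a point $x^0$, near which $f$ is $C^2$, and a vector $u$ with
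$$\nabla f(x^0)\ne0,\qquad u^T\nabla f(x^0)=0,\qquad u^T\nabla^2f(x^0)u<0.$$
Put $\alpha=f(x^0)$. In a small rectangle of the plane $x^0+su+t\nabla f(x^0)$, the set $S^-(\alpha)$ is given by $t\le\psi(s)$, with $\psi''>0$. Every finite set $X$ on the graph of $\psi$ is in convex position and satisfies
$$\operatorname{conv}X\cap S^-(\alpha)=X.$$

The core of a subset of $X$ with $n+2$ points is nonempty and misses $S^-(\alpha)$, which excludes ii). For $K=\operatorname{conv}X$, condition (4.1) requires $|X|$ polytopes, which excludes iii). The sets $\operatorname{conv}(X\setminus\{x\})$ show that the Helly number of $S^-(\alpha)$ is at least $|X|$, which excludes iv) with $\Lambda=\mathbb R^n$. □

The next example shows that both the core in ii) and the enlargement in iii) are needed.

**Example 4.1** Identify $x\in\mathbb R^4$ with the monic quartic $p_x$ having these coefficients, and put
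$$f(x)=\max\Big\{0,\ \sup_{s\le t\le u}\min\{-p_x(s),\,p_x(t),\,-p_x(u)\}\Big\}.$$
This function is semialgebraic. It is continuous because $s,t,u$ can be confined, locally in $x$, to a compact interval containing all real roots.

We have $f(x)>0$ exactly when $p_x$ has four distinct real roots. In that case $f(x)$ is the least absolute value of the three critical values of $p_x$. Each of these absolute values is smooth and is locally a maximum of affine functions of $x$. Thus $f$ is smooth and locally convex on a dense open set, so it is a.e. pseudoconvex.

Take pairwise disjoint intervals $[a_i-\delta_i,a_i+\delta_i]\subset[0,1]$, with $\delta_i>0$ and $i=1,2,\dots$. Let $x^i$ correspond to
$$(s-a_i)^2\big((s-a_i)^2-\delta_i^2\big).$$
Then $f(x^i)=0$. Put $K_m=\operatorname{conv}\{x^1,\dots,x^m\}$ and fix $j\le m$. If $x\in K_m\setminus\{x^j\}$ is close to $x^j$, then $p_x(a_j)>0$ and $p_x(a_j\pm\delta_j/2)<0$, so $f(x)>0$.

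Hence $K_m\cap S^-(0)$ has at least $m$ isolated points, and no segment $[x^i,x^j]$ with $i\ne j$ lies in $S^-(0)$. Condition iii) fails for $\varepsilon=0$, and ii) fails if the core is replaced by the convex hull. Inside a cube containing all the $x^i$, the level set is not a finite union of convex sets.

## 5 The mixed-integer case

Let $\Lambda=\mathbb Z^p\times\mathbb R^{n-p}$. Its Helly number is $2^p(n-p+1)$ [4, 13, 17]. For $p\ge1$, Khinchine's flatness theorem (see [18]) gives a constant $w_p$ with the following property: every compact convex set missing $\Lambda$ lies in a slab $\gamma\le c^Tx\le\gamma+w_p$, with $0\ne c\in\mathbb Z^p\times\{0\}$. Both facts extend to our class.

**Corollary 5.1** *Let $f$ be continuous, definable and a.e. pseudoconvex on $D$, and let $\varepsilon>0$. There are constants $M$ and $h$, uniform in definable families, such that:*

*i) if $p\ge1$, $K\subset D$ is compact and convex, and $K\cap S^-(\alpha)$ misses $\Lambda$, then $K\cap S^-(\alpha)$ is covered by at most $M$ slabs*
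$$\gamma_i\le c_i^Tx\le\gamma_i+(1+2\varepsilon)w_p,\qquad 0\ne c_i\in\mathbb Z^p\times\{0\};$$

*ii) in any problem $\inf\{f(x):x\in D\cap\Lambda\cap C_1\cap\dots\cap C_m\}$ with convex sets $C_i$, all but at most $h$ of the $C_i$ can be deleted without changing the value.*

**Proof** For i), apply the flatness theorem to each polytope in (4.1).

For ii), let $h$ bound the Helly numbers of the sets $\Lambda\cap S^-(\alpha)$. Let $\mu$ be the largest value of a subproblem with at most $h$ of the $C_i$. For every $\alpha>\mu$, all these subproblems have a feasible point in $S^-(\alpha)$. The full problem then has one too, so its value is $\mu$. □

For the algorithm we use two results in the Turing model. They concern first-order formulas over the reals with a fixed number of variables and bounded degrees. In polynomial time, one can find a real algebraic point of the set defined by such a formula, or detect that it is empty [5]. If the set is convex, one can also find an integer point in it, or detect that there is none [19].

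**Theorem 5.1** *Fix $n$, $p$ and a semialgebraic family of functions $f_\omega:D_\omega\to\mathbb R$, defined over $\mathbb Q$, with $D_\omega\subseteq\mathbb R^n$ open and convex. Consider as input:*

- *a rational $\omega$ for which $f_\omega$ is continuous and a.e. pseudoconvex;*
- *a rational polytope $B\subset D_\omega$, given by inequalities;*
- *rational $A,C,b,\alpha$, with any number of rows and any number $m$ of columns in $C$.*

*One can decide in polynomial time whether the system*
$$f_\omega(x)\le\alpha,\qquad Ax+Cz\le b,\qquad x\in B\cap\Lambda,\quad z\in\mathbb R^m\tag{5.1}$$
*has a solution.*

**Proof** Put $S=B\cap\Lambda\cap S^-(\alpha)$.

*Step 1: explicit polytopes.* Let $K'\subseteq B$ be given by inequalities in $x$ alone. We show how to find a point of $K'\cap S$, or detect that there is none. For $p=0$ this follows from [5].

Let $p\ge1$, and stop if $K'\cap S^-(\alpha)$ is empty. Otherwise, (4.1) with $\varepsilon=1$ is a satisfiable first-order condition on a fixed number of vertices. We can therefore compute suitable polytopes $P_i$ with real algebraic vertices.

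Use [19] to test whether the projection of some $P_i$ on the first $p$ coordinates contains an integer point. If so, lift that point to $P_i$ and stop. If not, the flatness theorem shows that, for each $i$, one of the convex sets
$$\{c\in\mathbb R^p\times\{0\}:\ c_j\ge1,\ \ c^T(x-x')\le w_p\text{ for all }x,x'\in P_i\},\qquad j=1,\dots,p,$$
contains an integer point. Here $w_p$ is taken to be an integer. We find such a point by [19].

The set $K'\cap S$ is then covered by at most $M(3w_p+1)$ computable hyperplanes $c^Tx=\gamma$, with $c$ primitive and $\gamma$ integer. On each of them, a unimodular change of the integer variables makes one variable constant, so its integrality can be dropped. Since (4.1) is affinely invariant, we may recurse with $p-1$. The depth and the branching are bounded, so Step 1 takes polynomial time.

*Step 2: a gap.* Let $K=\{x\in B:Ax+Cz\le b\text{ for some }z\}$. We must decide whether $K$ meets $S$. The polytope $K$ may have exponentially many facets, but its vertices have polynomial size. Using linear programming, we discard the case $K=\emptyset$ and translate all the data so that $0\in K$.

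Write $K_\tau=K+[-\tau,\tau]^n$. There is a computable $\eta\in(0,1]$ of polynomial size such that
$$K\cap S=\emptyset\quad\Longrightarrow\quad K_{3\eta}\cap S=\emptyset.\tag{5.2}$$
Indeed, suppose $S\ne\emptyset$ and take a closest pair of points of $K$ and $S$. They lie in simplices spanned by vertices of $K$ and of $B$, respectively. Their distance is a fixed semialgebraic function of these vertices, of $\omega$ and $\alpha$, of the translation, and of the integer coordinates of the second point. It is thus a root of a nonzero integer polynomial of bounded degree and polynomial size. Cauchy's bound gives (5.2).

Choose $R\ge1$ of polynomial size with $B+[-1,1]^n\subseteq[-R,R]^n$. Let $\sigma$ be the support function of $K$, and put
$$Q=\{a:\sigma(a)+\eta\|a\|_1\le1\}.$$
This is the polar of $K_\eta$. It is a full-dimensional polytope, and its separation problem is a linear program. Let $h\ge1$ bound the Helly numbers of the sets $\Lambda\cap S^-(\alpha)$, as in Theorem 4.2.

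*Step 3: the iteration.* Suppose that points $u^1,\dots,u^t\in\eta\mathbb Z^n$ have been constructed, starting with $t=0$. The hyperplanes $a^Tu^i=1$ divide $Q$ into $O((t+1)^n)$ full-dimensional polytopes, which we call chambers.

In each chamber, compute a finite set whose convex hull has at least the fraction $1-1/(2h)$ of the chamber's volume. As $n$ and $h$ are fixed, this takes polynomial time: round the chamber by an affine map [16], and keep the points of a sufficiently fine fixed grid that lie in it. Let $G$ be the union of these finite sets.

Apply Step 1 to
$$K'=\{x\in B:a^Tx+\eta\|a\|_1\le1\text{ for all }a\in G\}\supseteq K.$$
If $K'\cap S=\emptyset$, answer no. Otherwise, round the point found to $u^{t+1}\in\eta\mathbb Z^n$, with error at most $\eta$ in each coordinate. Then
$$a^Tu^{t+1}\le1\qquad\text{for all }a\in G.\tag{5.3}$$
Put $\theta=\eta^2/(2R^2)$. If more than $nh\log_2(1/\theta)$ points have been constructed, answer yes. The rounding keeps all sizes polynomial, so the total time is polynomial.

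*Step 4: correctness.* A negative answer is correct because $K\subseteq K'$. Suppose now that $K\cap S=\emptyset$; we show that the answer cannot be positive.

By (5.2) and the choice of $h$, there are $h$ facet inequalities of $K_{3\eta}$, possibly repeated, such that every point of $S$ violates one of them. Normalize their normals by $\sigma(a_l)+\eta\|a_l\|_1=1$. Then $a_l\in Q$ and $\|a_l\|_1\ge1/R$.

Every $x\in S$ satisfies $a_l^Tx>1+2\eta\|a_l\|_1$ for some $l$. Therefore every $u^i$ satisfies $a_l^Tu^i>1+\eta/R$ for some $l$. Since $|a^Tu^i|\le R/\eta$ on $Q$, we get $a^Tu^i>1$ throughout the corresponding set
$$Q_l=(1-\theta)a_l+\theta Q\subseteq Q.$$

Let $H_t$ consist of the tuples $(a'_1,\dots,a'_h)\in Q^h$ such that $\max_l(a'_l)^Tu^i>1$ for every $i\le t$. It contains $Q_1\times\dots\times Q_h$, and so
$$\operatorname{vol}H_t\ge\theta^{nh}(\operatorname{vol}Q)^h.$$
Up to a null set, $H_t$ is a union of products of chambers. By (5.3), the inequality $a^Tu^{t+1}>1$ holds on at most the fraction $1/(2h)$ of each chamber. Hence $\operatorname{vol}H_{t+1}\le\frac12\operatorname{vol}H_t$. It follows that $t\le nh\log_2(1/\theta)$, so the algorithm answers no. □

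**Remark 5.1** Bisection on $\alpha$ gives the minimum of $f_\omega$ under the remaining constraints of (5.1), in time polynomial in the input size and the number of digits required. The assumption of a.e. pseudoconvexity cannot be dropped unless P = NP, since the problem is NP-hard already for $p=0$ and $f(x)=x_2-x_1^2$ [23].

**Remark 5.2** The constants $N$, $M$ and $h$ come from Ramsey's theorem, and depend on the dimension and on the family. In particular, Theorem 5.1 allows the coefficients of the objective to be part of the input, but not its degree. For convex sets, the algorithm of [19] is polynomial in the degree as well. We do not know whether this remains true here.
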